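\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage[a4paper,left=2cm,right=2cm]{geometry}

\theoremstyle{plain}
\newtheorem{defi}{Definition}[section]
\newtheorem{teo}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{ex}{Example}[section]
\newtheorem{oss}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\Inf}{\mathrm{Inf}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\be}{\boldsymbol{\varepsilon}}

\title{\textbf{A sharp invariance principle for free multilinear polynomials\\ and universality for mirror symmetric kernels}}
\author{Claude}
\date{Autonomous unpublished manuscript}

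\begin{document}
\maketitle

\begin{abstract}
We prove an invariance principle for self-adjoint multilinear polynomials in freely independent random variables, with constants that do not depend on the degree. If two sequences of inputs have finite moments of order $k\geq 3$ and equal moments of lower order, the Zolotarev distance $\zeta_k$ between the outputs is at most a weighted sum of the distances between the inputs. The weights are the $k$-th powers of the Schatten $k$-norms of the free difference quotients. For $k=4$, and for Rademacher versus semicircular inputs, the bound is an equality for every such polynomial.

For vectors of homogeneous sums of fixed degrees, we sharpen the estimates of Deya--Nourdin and Simone and obtain a necessary and sufficient condition for invariance, strictly weaker than the vanishing of the influences. We deduce that, in fixed degree at least two, semicircular limits and (in even degree) free Poisson limits of semicircular homogeneous sums are universal for all mirror symmetric kernels vanishing on diagonals. This answers a question of Deya and Nourdin.
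\end{abstract}

\textbf{Keywords}: Free probability; Homogeneous sums; Influences; Lindeberg method; Universality; Zolotarev distance.

\textbf{AMS subject classifications}: 46L54; 60F05; 60F17

\tableofcontents

\section{Introduction}

An invariance principle says that the law of a function of many independent inputs hardly changes when the laws of the inputs are changed, provided that no single input matters too much. This paper identifies what ``matters too much'' means for multilinear polynomials in freely independent variables.

Let $(\mathcal A,\varphi)$ be a tracial $W^*$-probability space. A sequence $\bX=\{X_i\}_i$ of freely independent random variables will be called \emph{standard} if its elements are centered and have unit variance, and $\bS$ will denote the standard semicircular sequence. A kernel $f:[N]^d\to\R$ is \emph{admissible} if it vanishes whenever two arguments coincide, has $\sum f^2=1$, and is mirror symmetric, that is, $f(i_1,\dots,i_d)=f(i_d,\dots,i_1)$. The associated homogeneous sum is
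$$Q_f(\bX)=\sum_{i_1,\dots,i_d=1}^N f(i_1,\dots,i_d)X_{i_1}\cdots X_{i_d}.$$
The influence $\Inf_i(f)$ is the sum of $f^2$ over the $d$-tuples containing $i$, and $\tau(f)=\max_i\Inf_i(f)$. We start from the following results of Deya and Nourdin \cite{DN} (for one sum and, in Part B, semicircular limits) and of Simone \cite{Simone}.

\begin{teo}\label{known}
Let $\bX,\bY$ be standard sequences with uniformly bounded moments, and fix $d\geq2$.
\begin{itemize}
\item[A] (Invariance) For admissible kernels $f_1,\dots,f_m$ of degree $d$, uniformly in $N$,
$$\varphi\big(Q_{f_1}(\bX)\cdots Q_{f_m}(\bX)\big)-\varphi\big(Q_{f_1}(\bY)\cdots Q_{f_m}(\bY)\big)=\mathcal O\big(\max_r\tau(f_r)^{1/2}\big).$$
\item[B] (Universality) Let the admissible kernels $f_N$ be fully symmetric. If $Q_{f_N}(\bS)$ converges in law to a semicircular variable or, for even $d$, to a centered free Poisson variable, then $Q_{f_N}(\bX)$ has the same limit.
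\end{itemize}
\end{teo}

Part A is the free analogue of the theorem of Mossel, O'Donnell and Oleszkiewicz \cite{MOO}. Its proof uses the free Lindeberg method of Kargin \cite{Kargin}; see \cite{BM} for an operator-valued form of that method. In \cite{Simone}, Part B is also proved for vectors, and with $S_i$ replaced by a Chebyshev polynomial $U_h(S_i)$. Nourdin, Peccati, Poly and Simone \cite{NPPS1,NPPS2} later showed that any standard law with fourth moment at least $2$ can play the role of the semicircular inputs.

These universality theorems need full symmetry, although mirror symmetry is all that self-adjointness requires. The obstacle is an example in \cite[Section 2]{DN} in which $Q_{f_N}(\bS)$ is asymptotically semicircular while $\tau(f_N)\geq1$. The example is described in \cite[Remark 2.3]{NPPS2} as a counterexample to universality, but it shows only that Part A does not apply, and \cite{DN} explicitly leaves the problem open.

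We address three questions.
\begin{enumerate}
\item What is the correct error term in the invariance principle, and how does it depend on the degree?
\item Which condition on the kernels is both necessary and sufficient for invariance?
\item Does Part B hold for mirror symmetric kernels?
\end{enumerate}
All three answers rest on one notion. Freezing the $l$-th argument of $f$ at the value $i$ gives a matrix $f_{l,i}$, whose rows are indexed by the arguments on the left and whose columns are indexed by those on the right. The usual influence is built from the Hilbert--Schmidt norms of these matrices. In free probability one should use their higher Schatten norms, which can be much smaller. Our results are as follows.
\begin{itemize}
\item[-] In Section 3.1 we prove, for self-adjoint multilinear polynomials of any degree and for inputs with $k\geq3$ finite moments that agree below order $k$, the inequality
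$$\zeta_k\big(Q(\bX),Q(\bY)\big)\leq\sum_i\Inf_i^{(k)}(Q)\,\zeta_k(X_i,Y_i).$$
For a homogeneous sum in standard variables, $\Inf^{(k)}_i(Q_f)=\sum_l\Tr|f_{l,i}|^k$. When $k=4$, a single pair $(\bX,\bY)$ gives equality for every $Q$. We also give multidimensional bounds, which contain Part A.
\item[-] In Section 3.2 we show that, for vectors of homogeneous sums of fixed degrees, invariance holds if and only if the largest operator norm of the matrices $f_{l,i}$ tends to zero. For uniformly bounded inputs, the same quantity controls the distance between spectra.
\item[-] In Section 3.3 we extend Part B to mirror symmetric kernels, in every dimension. The components may have different degrees, and the limit may have both semicircular and free Poisson marginals.
\end{itemize}

The usual Lindeberg method treats the terms containing $X_i$ as a small perturbation, which they need not be here. We split $X_i$ along $M$ projections of trace $1/M$, draw its value on each of them at random, and exchange these \emph{classical} random variables one at a time. The constant $1$ comes from Hein\"avaara's tracial joint spectral measures \cite{Hei}. The equality case is related to higher-order convex orders, which Soong \cite{Soong1,Soong2} has studied for free additive and multiplicative convolution; we claim no novelty for polynomials of degree one.

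The longer proofs are postponed to Section 4. The Appendix states the main results that we quote.

\section{Preliminaries}
\subsection{Elements of free probability}
We follow \cite{NS,VDN}, and enlarge $\mathcal A$ by free products whenever needed.
\begin{itemize}
\item[(i)] The trace $\varphi$ is normal and faithful, and $\|a\|_p=\varphi(|a|^p)^{1/p}$. Random variables are self-adjoint elements of $L^2(\mathcal A,\varphi)$, possibly unbounded. Convergence in law of vectors means convergence of all mixed moments. A sequence has \emph{uniformly bounded moments} if $\sup_i\|X_i\|_p<\infty$ for every finite $p$.
\item[(ii)] Adapting the terminology of \cite{MOO}, a \emph{free sequence of ensembles} $\bX$ consists of $q$-tuples $(X_{i,1},\dots,X_{i,q})$ of random variables in $L^2(\mathcal A_i)$, where the $\mathcal A_i$ are freely independent commutative von Neumann subalgebras. The $i$-th ensemble has a law on $\R^q$. The sequence is standard if all entries are centered with unit variance. For $q=1$ we simply speak of a free sequence.
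\item[(iii)] We write $\be$ for a free sequence with the Rademacher law $\frac12(\delta_{-1}+\delta_1)$. The fourth free cumulant of a centered variable with unit variance is $\kappa_4(X)=\varphi(X^4)-2$.
\item[(iv)] For $\theta\geq0$, let $\pi_\theta$ be the centered law with unit variance and free cumulants $\theta^{r-2}$, $r\geq3$. Thus $\pi_0$ is the semicircular law and, for $\theta>0$, $\pi_\theta$ is the standardized free Poisson law of parameter $\theta^{-2}$. As in \cite{NP}, we use the combination
$$\Delta_\theta(a)=\varphi(a^4)-2\theta\varphi(a^3)+\theta^2-2,$$
which vanishes when $a$ has law $\pi_\theta$.
\item[(v)] The \emph{Zolotarev distance} between two random variables is
$$\zeta_k(a,b)=\sup\big\{|\varphi(h(a))-\varphi(h(b))|:\ h\in C_c^\infty(\R;\R),\ \|h^{(k)}\|_\infty\leq1\big\}.$$
If $a,b\in L^k$, the requirement of compact support can be dropped. Indeed, first cut off $h^{(k)}$ and integrate back. Then multiply by a cutoff $\chi(x/R)$, which increases $\|h^{(k)}\|_\infty$ by at most $\mathcal O(1/R)$. Dominated convergence applies to both steps. If moreover the moments of order less than $k$ agree, Taylor's formula gives $\zeta_k(a,b)\leq(\|a\|_k^k+\|b\|_k^k)/k!$.
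\end{itemize}

\subsection{Notation and influence operators}
For a matrix or a finite rank operator $T$, set $\|T\|_{(p)}=(\Tr|T|^p)^{1/p}$, with $\Tr$ the non-normalized trace, and let $\|T\|_{(\infty)}$ be the operator norm.

A \emph{multilinear polynomial} is a complex linear combination of $1$ and of words $x_{i_1,\alpha_1}\cdots x_{i_r,\alpha_r}$ in non-commuting self-adjoint indeterminates, with $i_1,\dots,i_r$ pairwise distinct. It need not be homogeneous. We have $\|a_1\cdots a_r\|_2=\prod_s\|a_s\|_2$ for elements of distinct free algebras. Hence $Q(\bX)$ belongs to $L^2$ and depends continuously, in $L^2$, on the entries $X_{i,\alpha}\in L^2(\mathcal A_i)$.

\begin{defi}
Let $Q$ be a self-adjoint multilinear polynomial and $\bX$ a free sequence of ensembles. For fixed $i$, write
\begin{equation}\label{split}
Q=W+\sum_\beta a_\beta\,x_{i,\alpha(\beta)}\,b_\beta,
\end{equation}
where $W,a_\beta,b_\beta$ are multilinear and do not involve the $i$-th ensemble. For $v\in\R^q$, the \textbf{influence operator} $D_iQ(v)$ acts on $L^2(\mathcal A,\varphi)$ by
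$$D_iQ(v)\,\xi=\sum_\beta v_{\alpha(\beta)}\,\varphi(b_\beta\xi)\,a_\beta,$$
with $a_\beta,b_\beta$ evaluated at $\bX$. If $q=1$, we set $D_iQ=D_iQ(1)$ and $\Inf_i^{(p)}(Q)=\|D_iQ\|_{(p)}^p$.
\end{defi}

This is Voiculescu's free difference quotient \cite{V98}, regarded as a finite rank operator. It is self-adjoint, because taking its adjoint amounts to replacing $a\,x\,b$ by $b^*x\,a^*$. With $\beta_{m+1}=\beta_1$, we have
\begin{equation}\label{traces}
\Tr\big(D_iQ(v)^m\big)=\sum_{\beta_1,\dots,\beta_m}\prod_{s=1}^m v_{\alpha(\beta_s)}\,\varphi(b_{\beta_s}a_{\beta_{s+1}}).
\end{equation}
Each ensemble occurs at most twice in a monomial of $b_\beta a_{\beta'}$. Therefore \emph{the Schatten norms of $D_iQ(v)$ depend on $\bX$ only through its means and covariances}.

Given an admissible kernel $f$ and labels $\alpha_1,\dots,\alpha_d\in[q]$ with $\alpha_l=\alpha_{d+1-l}$, we extend the notation of the Introduction by setting
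\begin{equation}\label{Qf}
Q_f=\sum_{i_1,\dots,i_d}f(i_1,\dots,i_d)\,x_{i_1,\alpha_1}\cdots x_{i_d,\alpha_d}.
\end{equation}
The Chebyshev sums of \cite{Simone} correspond to $X_{i,\alpha_l}=U_{h_l}(X_i)$. Define the matrices
$$f_{l,i}=\big(f(\mathbf a,i,\mathbf b)\big)_{\mathbf a\in[N]^{l-1},\ \mathbf b\in[N]^{d-l}}$$
and the quantities
$$\Lambda_p(f)=\sum_{l=1}^d\sum_{i=1}^N\|f_{l,i}\|_{(p)}^p,\qquad\rho(f)=\max_{l,i}\|f_{l,i}\|_{(\infty)}.$$
For a standard sequence, the distinct words standing to the left of the $i$-th ensemble in (\ref{Qf}) are orthonormal, and so are those standing to its right. It follows that
$$\|D_iQ_f(v)\|_{(p)}^p=\sum_{l=1}^d|v_{\alpha_l}|^p\,\|f_{l,i}\|_{(p)}^p.$$
In particular, for $q=1$ we get $\Inf_i^{(2)}(Q_f)=\Inf_i(f)$ and $\sum_i\Inf_i^{(p)}(Q_f)=\Lambda_p(f)$. Since $\Lambda_2(f)=d$, for $p\geq2$ we have
\begin{equation}\label{compare}
\rho(f)^p\leq\Lambda_p(f)\leq d\,\rho(f)^{p-2}\leq d\,\tau(f)^{(p-2)/2}.
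\end{equation}

\section{Main results}
\subsection{A free Lindeberg principle in every degree}

The two theorems of this subsection are proved in Section 4.

\begin{teo}\label{main}
Let $k\geq3$ be an integer. Let $\bX,\bY$ be free sequences in $L^k$ such that $\varphi(X_i^r)=\varphi(Y_i^r)$ for all $i$ and all $r<k$. Then every self-adjoint multilinear polynomial $Q$ satisfies
\begin{equation}\label{mainineq}
\zeta_k\big(Q(\bX),Q(\bY)\big)\leq\sum_i\Inf_i^{(k)}(Q)\,\zeta_k(X_i,Y_i).
\end{equation}
Equality holds if $k$ is even, the variables are bounded, and $k!\,\zeta_k(X_i,Y_i)=\varphi(Y_i^k)-\varphi(X_i^k)$ for all $i$. In particular, for every such $Q$,
\begin{equation}\label{exact}
\zeta_4\big(Q(\be),Q(\bS)\big)=\frac1{24}\sum_i\Inf_i^{(4)}(Q).
\end{equation}
\end{teo}

The choice $Q=x_1$ shows that the constant $1$ in (\ref{mainineq}) cannot be lowered for any $k$. We turn to vectors. The polynomials in the next statement need not be distinct.

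\begin{teo}\label{multi}
Let $k\geq3$ be an integer. Let $\bX,\bY$ be free sequences of ensembles whose laws $\mu_i,\nu_i$ on $\R^q$ have finite moments of order $k$ and the same joint moments of order less than $k$. Let $Q_1,\dots,Q_m$ be self-adjoint multilinear polynomials.
\begin{itemize}
\item[(a)] With no further assumption,
$$\Big|\varphi\big(e^{\ii Q_1(\bX)}\cdots e^{\ii Q_m(\bX)}\big)-\varphi\big(e^{\ii Q_1(\bY)}\cdots e^{\ii Q_m(\bY)}\big)\Big|\leq\frac1{k!}\sum_i\int\Big(\sum_{r=1}^m\|D_iQ_r(v)\|_{(k)}\Big)^k(\mu_i+\nu_i)(dv).$$
\item[(b)] Suppose that $Q_r=Q_{f_r}$ is as in (\ref{Qf}), of degree at most $d$. Suppose that $\bX,\bY$ are standard, and that their entries have moments of all orders and $L^m$ norms at most $K$. Then
$$\big|\varphi\big(Q_1(\bX)\cdots Q_m(\bX)\big)-\varphi\big(Q_1(\bY)\cdots Q_m(\bY)\big)\big|\leq C(d,m,K)\,\max_r\Lambda_k(f_r).$$
\end{itemize}
\end{teo}

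By (\ref{compare}), part (b) with $k=3$ and $q=1$ implies Part A of Theorem \ref{known}. The next two examples lie outside the scope of Part A.

\begin{ex}[Large influences]\label{large}
Consider the following variant of the example in \cite{DN}:
$$Q_f=\frac1{\sqrt{2M}}\sum_{j=1}^M\big(x_{2j}\,x_1\,x_{2j+1}+x_{2j+1}\,x_1\,x_{2j}\big).$$
Here $\tau(f)=1$. However, the non-zero part of $f_{2,1}$ is $(2M)^{-1/2}$ times a permutation matrix, and one finds $\rho(f)=(2M)^{-1/2}$ and $\Lambda_k(f)=3(2M)^{1-k/2}$. The law of $X_1$ is asymptotically irrelevant, although $X_1$ occurs in every monomial.
\end{ex}

\begin{ex}[Growing degree]
Let $w_1,\dots,w_M$ be words of length $d\geq2$ in $dM$ distinct letters, and let $Q_f=(2M)^{-1/2}\sum_j(w_j+w_j^*)$. Then $\Lambda_3(f)=d/\sqrt{2M}$, so $\zeta_3(Q_f(\be),Q_f(\bS))\to0$ when $M=d^4\to\infty$. The classical analogue is false. With independent signs the same polynomial converges to $\mathcal N(0,2)$, while with independent Gaussian inputs its $L^1$ norm is at most $\sqrt{2M}(2/\pi)^{d/2}\to0$.
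\end{ex}

\begin{oss}[Chebyshev sums]
Theorem 3.2 in the January 2014 arXiv text of \cite{Simone} compares a Chebyshev sum of orders $(h_1,\dots,h_d)$ with the ordinary homogeneous sum having the same kernel. For equal orders, this is the case $q=1$ of Theorem \ref{multi}(b). For unequal orders the covariances of the ensembles have to be matched, as they are above, and without this hypothesis the comparison can fail.

To see this, take the orders $(1,2,1)$, semicircular inputs, and $f_N$ constant off the diagonals, so that $\tau(f_N)=3/N$. By Lemma \ref{diagram}, only pairings contribute to the limiting sixth moments. For the ordinary sum all the pairings in (\ref{expansion}) count, and the limit is $\varphi(U_3(S_1)^6)=34$. For the Chebyshev sum, middle letters must be paired with middle letters, and the limit is $\varphi((S_1S_2S_1)^6)=22$.
\end{oss}

\subsection{Convergence results}

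In the rest of Section 3 we take $q=1$. Fix degrees $d_1,\dots,d_n$ and admissible kernels $f_N^{(j)}:[N]^{d_j}\to\R$. Write $Q_N^{(j)}$ for the corresponding homogeneous sums and $\bQ_N=(Q_N^{(1)},\dots,Q_N^{(n)})$.

\begin{teo}\label{criterion}
The following conditions are equivalent as $N\to\infty$.
\begin{itemize}
\item[(i)] $\max_j\rho(f_N^{(j)})\to0$.
\item[(ii)] For all standard sequences $\bX,\bY$ with uniformly bounded moments, each mixed moment of $\bQ_N(\bX)$ differs from that of $\bQ_N(\bY)$ by $o(1)$.
\item[(iii)] For all standard sequences $\bX,\bY$, each identically distributed, and all $m\geq1$, $t_r\in\R$, $j_r\in[n]$,
$$\varphi\Big(\prod_{r=1}^m e^{\ii t_rQ_N^{(j_r)}(\bX)}\Big)-\varphi\Big(\prod_{r=1}^m e^{\ii t_rQ_N^{(j_r)}(\bY)}\Big)\to0.$$
No moment beyond the second is assumed here.
\item[(iv)] $\varphi\big(e^{\ii tQ_N^{(j)}(\be)}\big)-\varphi\big(e^{\ii tQ_N^{(j)}(\bS)}\big)\to0$ for all $t\in\R$ and $j\in[n]$.
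\end{itemize}
\end{teo}

\begin{proof}
Theorem \ref{multi}(b) and (\ref{compare}) give (i)$\Rightarrow$(ii). By Lemma \ref{four},
\begin{equation}\label{gap}
\varphi\big(Q_f(\bS)^4\big)-\varphi\big(Q_f(\be)^4\big)=\Lambda_4(f)\geq\rho(f)^4,
\end{equation}
which gives (ii)$\Rightarrow$(i).

Assume (i). For bounded variables, (iii) follows from Theorem \ref{multi}(a) with $k=3$. In general, truncate and standardize to get a bounded standard sequence $X_i'=g(X_i)$ with $\varphi(X_1X_1')$ as close to $1$ as we wish. By freeness,
$$\|Q_f(\bX)-Q_f(\bX')\|_2^2=2-2\varphi(X_1X_1')^d$$
for every admissible $f$ of degree $d$. Do the same for $\bY$. Since $\|e^{\ii a}-e^{\ii b}\|_1\leq\|a-b\|_1$, the truncation error is small uniformly in $N$, and (iii) follows.

Clearly (iii) implies (iv). Assume (iv). By Lemma \ref{diagram}, the sixth moments of $Q_N^{(j)}(\be)$ and $Q_N^{(j)}(\bS)$ are bounded. Thus every subsequence has a further subsequence along which both laws converge weakly, and their fourth moments converge to those of the limits. The two limits coincide by (iv), so (\ref{gap}) yields (i).
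\end{proof}

Example \ref{large} shows that (i) is strictly weaker than $\max_j\tau(f_N^{(j)})\to0$. For bounded inputs, $\rho$ also controls operator norms. The proof uses the decomposition of reduced words behind the Khintchine inequality of Ricard and Xu \cite{RX}, where the matrices $f_{l,i}$ already appear; see also \cite{JPX}.

\begin{prop}
Let $\bX,\bY$ be standard sequences with $\|X_i\|_\infty,\|Y_i\|_\infty\leq K$. The $C^*$-algebras that they generate can be faithfully represented on one Hilbert space in such a way that, for all $d$ and all admissible $f$ of degree $d$,
$$\|Q_f(\bX)-Q_f(\bY)\|_{(\infty)}\leq2Kd\,\rho(f).$$
In particular, the spectra of $Q_f(\bX)$ and $Q_f(\bY)$ are within Hausdorff distance $2Kd\,\rho(f)$.
\end{prop}

\begin{proof}
Let $X_i$, of law $\mu_i$, act on $H_i=L^2(\R\times[0,1],\mu_i\otimes dt)$ as multiplication by the first coordinate. The vectors $\Omega_i=1$ and $e_i=X_i\Omega_i$ are orthonormal. Do the same for $Y_i$, and identify the two spaces by a unitary matching these pairs of vectors. Both algebras now act faithfully on the free product of the spaces $(H_i,\Omega_i)$; see \cite{VDN}.

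Let $P_i$ be the projection onto the tensors whose first factor lies in $H_i\ominus\mathbb C\Omega_i$, and let $\ell_i\xi=e_i\otimes(1-P_i)\xi$. Then
$$X_i=\ell_i+\ell_i^*+P_iX_iP_i,\qquad Y_i=\ell_i+\ell_i^*+P_iY_iP_i.$$
We have $\ell_i=P_i\ell_i$ and $P_iP_j=0$ for $i\neq j$. So, when a monomial is expanded, each non-zero term consists of some factors $\ell$, at most one compressed variable, and some factors $\ell^*$, in this order. Terms without a compressed variable are the same for $\bX$ and $\bY$. With $T_i=P_i(X_i-Y_i)P_i$, we obtain
$$Q_f(\bX)-Q_f(\bY)=\sum_{l=1}^d\sum_{\mathbf a,i,\mathbf b}f(\mathbf a,i,\mathbf b)\,\ell_{a_1}\cdots\ell_{a_{l-1}}\,T_i\,\ell_{b_1}^*\cdots\ell_{b_{d-l}}^*.$$
The $l$-th term is the product of a row, of the matrix $\sum_if_{l,i}\otimes T_i$, and of a column. The row and the column are contractions, since $\sum_i\ell_i\ell_i^*\leq1$. The matrix is an orthogonal direct sum over $i$, so its norm is at most $2K\rho(f)$.
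\end{proof}

\subsection{Universality results}

\begin{teo}\label{universal}
Suppose that $d_j\geq2$ for all $j$. Let $(z_1,\dots,z_n)$ be any vector of random variables such that $z_j$ has law $\pi_{\theta_j}$, with $\theta_j=0$ whenever $d_j$ is odd. Let $\bY$ be a bounded, identically distributed standard sequence with
$$\varphi(Y_1^4)>1+\frac1{\min_jd_j}.$$
For admissible kernels, not necessarily fully symmetric, the following are equivalent:
\begin{itemize}
\item[(i)] $\bQ_N(\bY)$ converges in law to $(z_1,\dots,z_n)$;
\item[(ii)] $\bQ_N(\bX)$ converges in law to $(z_1,\dots,z_n)$ for every standard sequence $\bX$ with uniformly bounded moments.
\end{itemize}
When they hold, the law of $Q_N^{(j)}(\bX)$ also converges weakly to $\pi_{\theta_j}$ for every identically distributed standard sequence $\bX$.
\end{teo}

\begin{proof}
If (i) holds, then $\Delta_{\theta_j}(Q_N^{(j)}(\bY))\to0$ for each $j$. By Lemma \ref{control}, $\Lambda_4(f_N^{(j)})\to0$, and hence $\rho(f_N^{(j)})\to0$. Parts (ii) and (iii) of Theorem \ref{criterion} now give (ii) and the last assertion. For the converse, take $\bX=\bY$.
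\end{proof}

\begin{oss}
The case $n=1$, $\theta_1=0$, $\bY=\bS$ answers the question in \cite[Section 2]{DN}. The hypothesis on $\bY$ holds whenever $\varphi(Y_1^4)\geq2$, which is the condition of \cite{NPPS1,NPPS2}. In particular it holds for $Y_i=U_h(S_i)$, whose fourth moment is $h+1$.
\end{oss}

There is also a quantitative form, in which the degree may vary.

\begin{cor}
Let $f$ be admissible of degree $d\geq2$. Let $\theta\geq0$, with $\theta=0$ if $d$ is odd, and put $\Delta=\Delta_\theta(Q_f(\bS))$. For every standard sequence $\bX$ in $L^3$,
$$\zeta_3\big(Q_f(\bX),Q_f(\bS)\big)\leq\sqrt{2d\Delta}\,\max_{i\leq N}\zeta_3(X_i,S_i).$$
If the $X_i$ belong to $L^4$ and have zero third moment, then
$$\zeta_4\big(Q_f(\bX),Q_f(\bS)\big)\leq2\Delta\,\max_{i\leq N}\zeta_4(X_i,S_i).$$
\end{cor}

\begin{proof}
Lemma \ref{control} gives $\Lambda_4(f)\leq2\Delta$, and the Cauchy--Schwarz inequality gives $\Lambda_3(f)^2\leq d\,\Lambda_4(f)$. Apply Theorem \ref{main}.
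\end{proof}

\paragraph{Concluding remarks}
Theorems \ref{main} and \ref{multi}(a) are uniform in the degree, whereas Theorems \ref{criterion} and \ref{universal} are proved for fixed degrees. Multilinearity is used throughout. We have not revisited the universality statements of \cite{Simone} for Chebyshev sums of unequal orders, and we do not characterize all the laws that can play the role of $\bY$ in Theorem \ref{universal}.

\section{Proofs}
\subsection{Auxiliary statements}

With an unspecified constant depending on $k$, the first estimate below goes back to Potapov, Skripka and Sukochev \cite{PSS}. The constant $1$ is a consequence of Hein\"avaara's theorem, and we include the deduction for completeness.

\begin{lemma}\label{deriv}
Let $k\geq2$, and let $A,B,A_r,B_r$ be self-adjoint polynomials in the entries of a free sequence of bounded ensembles. For real $h\in C_c^\infty(\R)$,
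\begin{align}
\Big|\frac{d^k}{dt^k}\varphi\big(h(A+tB)\big)\Big|&\leq\|h^{(k)}\|_\infty\,\|B\|_k^k,\label{d1}\\
\Big|\frac{d^k}{dt^k}\varphi\big(e^{\ii(A_1+tB_1)}\cdots e^{\ii(A_m+tB_m)}\big)\Big|&\leq\Big(\sum_r\|B_r\|_k\Big)^k.\label{d2}
\end{align}
\end{lemma}

\begin{proof}
By Duhamel's formula, the $j$-th derivative of $e^{\ii(A+tB)}$ is an average of products of unitaries and $j$ factors $B$. Leibniz's rule and H\"older's inequality give (\ref{d2}). By Fourier inversion, the function in (\ref{d1}) is smooth.

We first prove (\ref{d1}) for Hermitian matrices, with $\Tr$ in place of $\varphi$. We may take $t=0$ and $\|h^{(k)}\|_\infty\leq1$. For real $g\in C_c^\infty(\R)$ and $j\geq0$, put
$$g_j(x)=\int g(c)\frac{(x-c)_+^{j+1}}{(j+1)!}\,dc,\qquad[g,b^j]=\frac1{(j+1)(j+2)}\,\frac{d^{j+2}}{dt^{j+2}}\Big|_{t=0}\Tr\,g_j(A+tB).$$
Thus $g_j^{(j+2)}=g$. Extend the bracket linearly to real polynomials $P(b)=\sum_jP_jb^j$, and let $J=[-\|B\|_{(\infty)},\|B\|_{(\infty)}]$. We claim that
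\begin{equation}\label{pos}
[g,P]\geq0\quad\text{if $g\geq0$ and $P\geq0$ on $J$.}
\end{equation}

Let $\sigma_c$ be the measure given by Theorem \ref{hei} for the pair $(A-c,B)$. Taking $x=0$, $y=\pm1$ and $p\to\infty$ there shows that $b\in J$ for $\sigma_c$-almost every $(a,b)$. Taking $p=2$ shows that $\sigma_c$ is $\sigma$-finite away from the origin. For $b\neq0$, the distributional derivative of order $j+2$ of $t\mapsto(a+tb)_+^{j+1}/(j+1)!$ is $b^j|b|\,\delta_{-a/b}$; for $b=0$ it vanishes. So, for $0\leq\psi\in C_c^\infty(\R)$, Fubini's theorem gives
$$\sum_j\frac{(-1)^jP_j}{(j+1)(j+2)}\int\psi^{(j+2)}(t)\,\frac{\Tr(A-c+tB)_+^{j+1}}{(j+1)!}\,dt=\int_{b\neq0}P(b)\,|b|\,\psi(-a/b)\,d\sigma_c\geq0.$$
Integrate the left-hand side against $g(c)\,dc$, integrate by parts in $t$, and let $\psi$ tend to $\delta_0$. This proves (\ref{pos}).

Choose $0\leq\chi\in C_c^\infty(\R)$ equal to $1$ on an open interval containing the spectrum of $A$, and let $g=\chi h^{(k)}$. On that interval, $\chi_j-x^{j+2}/(j+2)!$ is a polynomial of degree at most $j+1$, and $g_{k-2}-h$ is a polynomial of degree less than $k$. Hence
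$$[\chi,P]=\int_0^1(1-s)\,\Tr\big(B^2P(sB)\big)\,ds,\qquad[g,b^{k-2}]=\frac1{k(k-1)}\frac{d^k}{dt^k}\Big|_{t=0}\Tr\,h(A+tB).$$
If $P\geq|b|^{k-2}$ on $J$, then (\ref{pos}) yields
$$0\leq[\chi-g,P+b^{k-2}]+[\chi+g,P-b^{k-2}]=2[\chi,P]-2[g,b^{k-2}].$$
Let such polynomials $P$ converge uniformly to $|b|^{k-2}$ on $J$. Then $[\chi,P]\to\Tr|B|^k/(k(k-1))$. Applying this to $h$ and to $-h$ settles the matrix case.

In the general case, Theorem \ref{voi} provides uniformly bounded Hermitian matrices whose normalized mixed moments converge to those of $(A,B)$. For these matrices, the $k$-th finite differences in $t$ with step $\delta>0$ are bounded by $\delta^k$ times the right-hand side of (\ref{d1}). This inequality passes to the limit by polynomial approximation of $h$ and of $|x|^k$. Finally, let $\delta\to0$.
\end{proof}

The next lemma is the source of the Schatten norms.

\begin{lemma}\label{small}
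In (\ref{split}), suppose that the ensembles other than the $i$-th are bounded. Let $p$ be a projection of trace $1/M$, free from them, and set $B(v)=\sum_\beta v_{\alpha(\beta)}a_\beta\,p\,b_\beta$. For every integer $k\geq2$, as $M\to\infty$,
$$M\varphi\big(B(v)^k\big)\to\Tr\big(D_iQ(v)^k\big),\qquad M\|B(v)\|_k^k\to\|D_iQ(v)\|_{(k)}^k.$$
Moreover $M\|B(v)\|_k^k\leq C|v|^k$, with $C$ independent of $M$ and $v$.
\end{lemma}

\begin{proof}
The last bound follows from $\|p\|_k^k=1/M$. If $\{c_1,\dots,c_k\}$ is free from $p$, then \cite[Theorem 14.4]{NS} gives
$$\varphi(c_1p\cdots c_kp)=\sum_{\pi\in\mathcal{NC}([k])}\kappa_\pi(c_1,\dots,c_k)\,M^{-(k+1-|\pi|)},$$
since the Kreweras complement of $\pi$ has $k+1-|\pi|$ blocks. Thus $M\varphi(c_1p\cdots c_kp)\to\prod_s\varphi(c_s)$. Expanding $B(v)^k$ and comparing with (\ref{traces}) proves the first limit.

It follows that $M\varphi\big(B(v)^2P(B(v))\big)\to\Tr\big(D_iQ(v)^2P(D_iQ(v))\big)$ for every polynomial $P$. The operators $B(v)$ are self-adjoint and bounded uniformly in $M$, and $M\varphi(B(v)^2)$ is bounded. Uniform approximation of $|x|^{k-2}$ by polynomials gives the second limit.
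\end{proof}

We now fix notation for moments, in the setting of Theorem \ref{multi}(b). Arrange the letters of a monomial of $Q_1\cdots Q_m$ in consecutive intervals $I_1,\dots,I_m$. Let $\mathcal{NC}^*$ be the set of non-crossing partitions of their union that have no singletons and whose blocks meet each interval at most once. Mixed free cumulants vanish, the entries are centered, and the kernels vanish on diagonals. So the moment-cumulant formula reads
\begin{equation}\label{expansion}
\varphi\big(Q_1(\bX)\cdots Q_m(\bX)\big)=\sum_{\pi\in\mathcal{NC}^*}T_\pi(\bX),\qquad T_\pi(\bX)=\sum_{(i_V)_{V\in\pi}}\ \prod_{V\in\pi}\kappa_V(i_V)\prod_{r=1}^mf_r(\mathbf i_r).
\end{equation}
Here each block $V$ receives an index $i_V\in[N]$, $\mathbf i_r$ lists the indices along $I_r$, and $\kappa_V(i)$ is the joint free cumulant of those entries of the $i$-th ensemble that are prescribed by $V$. These cumulants are bounded in terms of $m$ and $K$.

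\begin{lemma}\label{diagram}
There is $C=C(d,m,K)$ such that $|T_\pi(\bX)|\leq C$ for all $\pi\in\mathcal{NC}^*$. If $\pi$ has a block of size at least $k\geq3$, then $|T_\pi(\bX)|\leq C\max_r\Lambda_k(f_r)$.
\end{lemma}

\begin{proof}
We use a form of the Cauchy--Schwarz inequality (compare \cite[Lemma 3.3]{DN}). If every summation index occurs in at least two of the functions $u_s$, and at most once in each, then $\sum\prod_s|u_s|\leq\prod_s\|u_s\|_{\ell^2}$. To prove it, sum over one index at a time; this replaces each function containing the index by its $\ell^2$ norm in that index. The first assertion follows.

Now let $V\in\pi$ have size $p\geq k$, with its points at positions $l_1,\dots,l_p$ of the intervals $I_{r_1},\dots,I_{r_p}$, where $r_1<\dots<r_p$. The remaining points form $p$ cyclic gaps, and each gap is a union of blocks because $\pi$ is non-crossing. The $s$-th gap consists of the end of $I_{r_s}$, some whole intervals, and the beginning of $I_{r_{s+1}}$, where $r_{p+1}=r_1$.

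Fix the indices $\mathbf b$ on the first of these pieces and $\mathbf a$ on the last. Let $G_s(\mathbf b,\mathbf a)$ be the sum, over all compatible indexings of the blocks in the gap, of the product of their cumulants and of the kernels of the whole intervals. Then
$$T_\pi(\bX)=\sum_i\kappa_V(i)\,\Tr\big((f_{r_1})_{l_1,i}\,G_1\cdots(f_{r_p})_{l_p,i}\,G_p\big).$$
Applying the inequality above to $\sum_{\mathbf b,\mathbf a}\xi(\mathbf b)G_s(\mathbf b,\mathbf a)\eta(\mathbf a)$ shows that $\|G_s\|_{(\infty)}\leq C$. By H\"older's inequality, the trace is bounded in modulus by
$$C\prod_s\|(f_{r_s})_{l_s,i}\|_{(p)}\leq C\sum_s\|(f_{r_s})_{l_s,i}\|_{(p)}^p\leq C\sum_s\|(f_{r_s})_{l_s,i}\|_{(k)}^k,$$
since all singular values are at most $1$. It remains to sum over $i$.
\end{proof}

For the last two lemmas, $q=1$. Let $F_r$ be $f$ regarded as a matrix whose rows are indexed by the first $r$ arguments. Recall the contractions
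$$f\stackrel{r}{\smallfrown}f(\mathbf a,\mathbf b)=\sum_{i_1,\dots,i_r}f(\mathbf a,i_1,\dots,i_r)f(i_r,\dots,i_1,\mathbf b).$$
By mirror symmetry, $\|f\stackrel{r}{\smallfrown}f\|_{\ell^2}^2=\|F_r\|_{(4)}^4$. For fully symmetric kernels, the fourth moment formula below is \cite[Proposition 3.2]{NPPS1}, and our proof is of the same kind.

\begin{lemma}\label{four}
If $f$ is admissible and $\bY$ is a bounded, identically distributed standard sequence, then
$$\varphi\big(Q_f(\bY)^4\big)=2+\sum_{r=1}^{d-1}\|F_r\|_{(4)}^4+\kappa_4(Y_1)\Lambda_4(f).$$
If $d$ is even, then also $\varphi(Q_f(\bY)^3)=\langle f\stackrel{d/2}{\smallfrown}f,f\rangle$.
\end{lemma}

\begin{proof}
In (\ref{expansion}), the pairings give the moments of $Q_f(\bS)$, which are recalled in Proposition \ref{wigner}.

For $m=3$, there is at most one block of size three, since each gap of such a block meets only two intervals. When $d$ is even, parity excludes it.

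For $m=4$, suppose that there is a block of size three. By rotation, assume that it meets $I_1,I_2,I_3$. Then no block meets both $I_2$ and $I_4$. Hence every block has at least as many points in $I_1\cup I_3$ as in $I_2\cup I_4$, and one block has more. This is impossible. If there is a block of size four, all the other blocks are nested pairs joining cyclically adjacent intervals. The block then occupies the positions $l,d+1-l,l,d+1-l$ for some $l\in[d]$, and $l$ determines the partition. By mirror symmetry, this partition contributes $\kappa_4(Y_1)\sum_i\Tr\big((f_{l,i}f_{l,i}^T)^2\big)$.
\end{proof}

\begin{lemma}\label{control}
Under the same assumptions, let $d\geq2$ and $\theta\geq0$, with $\theta=0$ if $d$ is odd. Then
$$\Delta_\theta\big(Q_f(\bY)\big)\geq\Big(\varphi(Y_1^4)-1-\frac1d\Big)\Lambda_4(f).$$
\end{lemma}

\begin{proof}
Put $c_r=\|F_r\|_{(4)}^4$ for $r\neq d/2$ and, if $d$ is even, $c_{d/2}=\|f\stackrel{d/2}{\smallfrown}f-\theta f\|_{\ell^2}^2$. Put also $\gamma_l=\sum_i\|f_{l,i}\|_{(4)}^4$. By Lemma \ref{four},
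$$\Delta_\theta\big(Q_f(\bY)\big)=\sum_{r=1}^{d-1}c_r+\kappa_4(Y_1)\Lambda_4(f).$$
The matrices $f_{r,i}f_{r,i}^T$ are diagonal blocks of $F_rF_r^T$, and the matrices $f_{r+1,i}^Tf_{r+1,i}$ are diagonal blocks of $F_r^TF_r$. Thus $c_r\geq\max(\gamma_r,\gamma_{r+1})$ for $r\neq d/2$. For $r=d/2$, the entries of the blocks $f_{r,i}f_{r,i}^T$ are the values of $f\stackrel{r}{\smallfrown}f$ at the points whose two middle arguments coincide. As $f$ vanishes there, we again have $c_r\geq\gamma_r=\gamma_{r+1}$.

Let $\gamma_{l_0}$ be the smallest of the $\gamma_l$. Using $c_r\geq\gamma_r$ for $r<l_0$ and $c_r\geq\gamma_{r+1}$ for $r\geq l_0$, we get $\sum_rc_r\geq\Lambda_4(f)-\gamma_{l_0}\geq(1-1/d)\Lambda_4(f)$.
\end{proof}

\subsection{Proof of Theorems \ref{main} and \ref{multi}}

Theorem \ref{multi}(b) follows from (\ref{expansion}). If all the blocks of $\pi$ have size less than $k$, then $T_\pi(\bX)=T_\pi(\bY)$. The other terms are bounded by Lemma \ref{diagram}.

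We prove (\ref{mainineq}) and Theorem \ref{multi}(a) together. For the former, let $m=q=1$ and $\Psi(A)=\varphi(h(A))$, where $h\in C_c^\infty(\R)$ is real and $\|h^{(k)}\|_\infty\leq1$. For the latter, let $\Psi(A_1,\dots,A_m)=\varphi(e^{\ii A_1}\cdots e^{\ii A_m})$. In both cases $\Psi$ is bounded, and it is Lipschitz for the $L^1$ norm by Duhamel's formula and Fourier inversion. Write $\bQ=(Q_1,\dots,Q_m)$.

\medskip\noindent\emph{Step 1: reduction to one ensemble.}
We may take $\bX$ and $\bY$ free from each other, and replace the ensembles one at a time. Since $k\geq3$, all the intermediate sequences have the same means and covariances, so the Schatten norms of their influence operators coincide. It is therefore enough to bound the effect of changing the law of the $i$-th ensemble from $\mu=\mu_i$ to $\nu=\nu_i$ by the $i$-th term of the claimed sum.

Both sides of this one-step inequality are continuous when the \emph{other} ensembles vary in $L^2$. By truncation, we may assume that they are bounded. This may change their moments, which is harmless because these ensembles are common to the two sequences being compared.

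For a law $\lambda$ on $\R^q$ with finite second moment, let $\Theta(\lambda)$ be the value of $\Psi(\bQ)$ when the $i$-th ensemble has law $\lambda$. Any coupling of two laws can be realized in a commutative algebra free from the other ensembles. By (\ref{split}), $\Theta$ is therefore Lipschitz for the Wasserstein distance of order one.

\medskip\noindent\emph{Step 2: splitting the ensemble.}
Let $p_1,\dots,p_M$ be mutually orthogonal projections of trace $1/M$, generating an algebra free from the other ensembles. For $s_1,\dots,s_M\in\R^q$, the ensemble $\sum_js_jp_j$ has law $M^{-1}\sum_j\delta_{s_j}$. Hence
$$\Theta\Big(\frac1M\sum_j\delta_{s_j}\Big)=\Psi\Big(\mathbf W+\sum_j\mathbf B_j(s_j)\Big).$$
Here $\mathbf W$ collects the terms of $\bQ$ not involving the $i$-th ensemble, and the $r$-th component $B_{r,j}(v)$ of $\mathbf B_j(v)$ is the operator of Lemma \ref{small} for $Q_r$ and $p_j$. Its law does not depend on $j$.

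Let $\xi_1,\xi_2,\dots$ and $\eta_1,\eta_2,\dots$ be classically independent random vectors with laws $\mu$ and $\nu$ respectively. Their empirical measures converge almost surely in Wasserstein distance. By bounded convergence and telescoping,
\begin{equation}\label{tele}
\Theta(\nu)-\Theta(\mu)=\lim_{M\to\infty}\sum_{j=1}^M\mathbb E\big[g_j(\eta_j)-g_j(\xi_j)\big],
\end{equation}
where
$$g_j(v)=\Psi\Big(\mathbf W+\sum_{u<j}\mathbf B_u(\eta_u)+\mathbf B_j(v)+\sum_{j<u\leq M}\mathbf B_u(\xi_u)\Big).$$
The random function $g_j$ is smooth and independent of $(\xi_j,\eta_j)$. For each realization all the operators in it are bounded, so Lemma \ref{deriv} applies.

\medskip\noindent\emph{Step 3: the upper bounds.}
In the setting of Theorem \ref{main}, (\ref{d1}) gives $\|g_j^{(k)}\|_\infty\leq\|B_{1,1}(1)\|_k^k$. Conditioning on $g_j$ and using item (v) of Section 2.1, we bound the modulus of the sum in (\ref{tele}) by
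$$M\|B_{1,1}(1)\|_k^k\;\zeta_k(X_i,Y_i).$$
By Lemma \ref{small}, this tends to $\Inf_i^{(k)}(Q)\,\zeta_k(X_i,Y_i)$, which proves (\ref{mainineq}).

In the setting of Theorem \ref{multi}(a), expand $g_j$ at the origin to order $k-1$. Conditionally on $g_j$, the Taylor polynomial has the same expectation at $\xi_j$ and at $\eta_j$. Applying (\ref{d2}) to $t\mapsto g_j(tv)$, we bound the modulus of the sum in (\ref{tele}) by
$$\frac1{k!}\int\Big(\sum_{r=1}^mM^{1/k}\|B_{r,1}(v)\|_k\Big)^k(\mu+\nu)(dv).$$
Lemma \ref{small} and dominated convergence give the required estimate.

\medskip\noindent\emph{Step 4: equality.}
Suppose that the variables occurring in $Q$ are bounded by $K$. Choose $h\in C_c^\infty(\R)$ equal to $x^k$ on an interval containing the spectrum of every evaluation of $Q$ at such variables. On $[-K,K]$, the function $g_j$ is then a polynomial of degree at most $k$, and its coefficient of $v^k$ is $\varphi(B_{1,1}(1)^k)$. Now (\ref{tele}) and Lemma \ref{small} give, after summing over $i$,
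$$\varphi\big(Q(\bY)^k\big)-\varphi\big(Q(\bX)^k\big)=\sum_i\Tr\big((D_iQ)^k\big)\,\big(\varphi(Y_i^k)-\varphi(X_i^k)\big).$$
Under the stated conditions for equality, the right-hand side is $k!$ times the right-hand side of (\ref{mainineq}). The test function $x^k/k!$ thus gives the reverse inequality.

Finally, let $\|h^{(4)}\|_\infty\leq1$, and let $P$ be the polynomial of degree at most three that matches $h$ and $h'$ at $\pm1$. The Hermite remainder formula gives $|h(x)-P(x)|\leq(x^2-1)^2/24$. Since $\varepsilon_1$ and $S_1$ share their first three moments,
$$\zeta_4(\varepsilon_1,S_1)\leq\frac{\varphi\big((S_1^2-1)^2\big)}{24}=\frac1{24}=\frac{\varphi(S_1^4)-\varphi(\varepsilon_1^4)}{24}\leq\zeta_4(\varepsilon_1,S_1).$$
So the conditions for equality hold for $(\be,\bS)$, and (\ref{exact}) follows. \qed

\appendix
\section{Appendix}

\begin{teo}[{\cite[Theorem 1.4]{Hei}, applied to $t\mapsto t_+^p$}]\label{hei}
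For Hermitian matrices $A,B$ of the same size, there is a positive measure $\sigma$ on $\R^2$ such that, for all $x,y\in\R$ and $p>0$,
$$\Tr\,(xA+yB)_+^p=p(p+1)\int(xa+yb)_+^p\,d\sigma(a,b).$$
\end{teo}

\begin{teo}[{\cite{V91}; see also \cite[Section 4.3]{HP}}]\label{voi}
Given finitely many freely independent bounded ensembles, there are Hermitian matrices of growing size and uniformly bounded norm whose mixed moments, for the normalized trace, converge to those of the entries of the ensembles.
\end{teo}

Such matrices are obtained, almost surely, by conjugating diagonal approximations of the ensembles by independent Haar unitaries.

\begin{prop}[{from the product formula of \cite{BS}; see \cite{KNPS,NP}}]\label{wigner}
For an admissible kernel $f$ of degree $d$,
$$\varphi\big(Q_f(\bS)^4\big)=2+\sum_{r=1}^{d-1}\|f\stackrel{r}{\smallfrown}f\|_{\ell^2}^2,$$
and $\varphi(Q_f(\bS)^3)=\langle f\stackrel{d/2}{\smallfrown}f,f\rangle$ if $d$ is even.
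\end{prop}

\end{document}
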